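\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\per}{\operatorname{per}}
\newcommand{\OM}{\Omega}
\newcommand{\lm}{\lambda}
\newcommand{\al}{\alpha}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}

\title{Positivity of anti-Wishart moments and $\alpha$-permanents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The $k\times k$ Wishart law can be continued to a non-integer number of
rows $\al$, but for $\al<k-1$ the continuation is not a probability
measure. We ask at which order $m$ this shows up in the moments
$\langle\prod_{i=1}^m v_i^\dagger\OM v_i\rangle$, which are the
$\al$-permanents of positive semidefinite $m\times m$ matrices.
We prove that they are nonnegative for $m\le\lfloor\al\rfloor^2/5$,
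whatever the value of $k$. The classical bounds are linear in $\al$.
In the first dimension where positivity can fail,
$k=\lfloor\al\rfloor+2$, we find the order up to a logarithm.
There all these moments with $m\le\lfloor\al\rfloor^3$ are nonnegative,
and, for a fixed fractional part of $\al$, an explicit moment of order
$O(\al^3\log\al)$ is negative. For unrestricted $k$ the exponent is
thus confined between $2$ and $3$.
\end{abstract}

\section{Introduction}

Let $\OM={\cal A}^\dagger{\cal A}$, where ${\cal A}$ is a complex
Gaussian matrix with $\al$ rows and $k$ columns. Often one does not see
all of $\OM$, but only some intensities $v^\dagger\OM v$, such as sample
variances or received powers. Their joint laws underlie the multivariate
gamma and negative binomial distributions \cite{VJ} and the permanental
point processes \cite{ST}. In these models $\al$ is a shape parameter,
and one would like it to take arbitrary real values. Janik and Nowak
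\cite{JN}, following Fyodorov \cite{FY}, wrote the law of $\OM$ as the
Fourier transform of $\det(1+i{\cal T})^{-\al}$. This makes sense for
every real $\al$.

The outcome depends on the size of the matrix. In the Wishart case
$\al>k-1$ one gets a positive density. In the anti-Wishart case
$\al\le k-1$ and for integer $\al$, one gets the singular law computed in
\cite{JN}. For all other $\al$ the result is not a positive measure, by
a theorem of Gindikin \cite{GI}. With the matrix elements at hand this
is easy to see, since a principal minor of size $\lfloor\al\rfloor+2$
has a negative mean. It is much harder to see in the intensities. The
mean of a product of $m$ intensities is the $\al$-permanent of a
positive semidefinite $m\times m$ matrix, and every such matrix occurs.

The sign of the $\al$-permanent has been studied in its own right.
Shirai \cite{SH} proved that it is nonnegative if $\al$ is a positive
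integer or is at least the rank minus one. This covers $\al\ge m-1$, a
range in which Frenkel \cite{FR} obtained sharper inequalities. For real
matrices Royen \cite{RO} improved the constant, and the bound remained
linear in $m$. It had been conjectured that the threshold does not grow
with $m$ at all \cite{ST,SH}. Br\"and\'en \cite{BR} disproved this,
using the work of Scott and Sokal \cite{SS}: for each non-integer $\al$
some positive semidefinite matrix has a negative $\al$-permanent. That
argument gives no bound on the size of the matrix.

In this paper we show that $\al\ge\sqrt{5m}+1$ already forces
nonnegativity. We also write down counterexamples of polynomial size.
They have the smallest possible rank, and we prove that among matrices
of this rank their size is optimal up to a logarithm, as long as $\al$
stays away from the integers. We do not determine the exact exponent
when the rank is unrestricted.

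Section 2 defines the moments and states the results. Section 3 collects
the recurrence relations that we need. In section 4 we solve them to get
positivity in arbitrary dimension, and in section 5 we treat the
dimension $k=\lfloor\al\rfloor+2$. After the conclusions, one appendix
covers real matrices and another supplies a tail estimate.

\section{Wishart moments and $\al$-permanents}

Throughout, $\al>0$ and
\[
n=\lfloor\al\rfloor,\qquad \theta=\al-n .
\]
For polynomials in a hermitian $k\times k$ matrix $\OM$ we define an
average $\langle\,\cdot\,\rangle_\al$ by the generating function
\begin{equation}\label{e.gen}
\langle e^{\tr T\OM}\rangle_\al=\det(1-T)^{-\al}.
\end{equation}
Every such average is a polynomial in $\al$. For integer $\al$ it is the
expectation over $\OM={\cal A}^\dagger{\cal A}$. For $\al>k-1$ it is the
expectation under the density proportional to
$(\det\OM)^{\al-k}e^{-\tr\OM}$ on positive definite matrices.

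Take vectors $v_1,\dots,v_m\in\C^k$, repetitions allowed, and put
\[
F(\OM)=\prod_{i=1}^m v_i^\dagger\OM v_i,\qquad G_{ij}=v_i^\dagger v_j .
\]
Setting $T=\sum_i x_iv_iv_i^\dagger$ in (\ref{e.gen}) and extracting the
coefficient of $x_1\cdots x_m$ gives \cite{VJ}
\begin{equation}\label{e.per}
\langle F\rangle_\al=\per_\al G\equiv
\sum_{\sigma\in S_m}\al^{c(\sigma)}\prod_{i=1}^m G_{i\sigma(i)},
\end{equation}
where $c(\sigma)$ is the number of cycles of $\sigma$. The matrices $G$
are exactly the positive semidefinite matrices of rank at most $k$. If
some $v_i$ vanishes then $\per_\al G=0$, so we always assume $G_{ii}>0$.

\begin{theorem}\label{t.any}
Let $G$ be a positive semidefinite $m\times m$ matrix of any rank.
If $m\le n^2/5$, then
\[
\per_\al G\ \ge\ \left(1-\tfrac12e^{-n/15}\right)\per_n G\ >\ 0 .
\]
\end{theorem}

For non-integer $\al$ and $k\le n+1$ we are in the Wishart case, so a
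negative value requires rank at least $n+2$. At this rank we can say
more.

\begin{theorem}\label{t.first}
Let $n\ge1$ and $0<\theta<1$. Let $G$ be a positive semidefinite
$m\times m$ matrix of rank at most $n+2$. If $m\le n^3$, then
$\per_\al G>0$.
\end{theorem}

\begin{theorem}\label{t.neg}
Let $0<\theta<1$ and $k=n+2$. Let $G$ be the Gram matrix of the vectors
\begin{equation}\label{e.vec}
{\bf e}_p\quad(1\le p\le k),\qquad
\frac{{\bf e}_p+\omega\,{\bf e}_q}{\sqrt2}\quad
(1\le p<q\le k,\ \ \omega^4=1),
\end{equation}
each repeated $\mu$ times, where ${\bf e}_p$ is the standard basis of
$\C^k$. Thus $m=\mu k(2k-1)$. There is an absolute constant $C$ such
that $\per_\al G<0$ whenever
\[
\mu\ \ge\ C\left(k\log k+\log\frac1{\theta(1-\theta)}\right).
\]
\end{theorem}

Theorems \ref{t.any} and \ref{t.neg} start from the known expansion of
$\per_\al$ in immanants (see e.g.\ \cite{CR}). We use the standard
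facts on Schur functions $s_\lm$ from \cite{MA}, and write $\ell(\lm)$
for the number of rows of a Young diagram $\lm$. The Cauchy identity
reads
\begin{equation}\label{e.cauchy}
\det(1-T)^{-\al}=\sum_\lm d_\lm(\al)\,s_\lm(T),\qquad
d_\lm(\al)=\prod_{(i,j)\in\lm}\frac{\al+j-i}{h_{ij}},
\end{equation}
where $h_{ij}$ are the hook lengths. For $S\subset\{1,\dots,m\}$ let
$G_S$ be the corresponding principal submatrix, and let $I_\lm(S)$ be
the coefficient of $\prod_{i\in S}x_i$ in
$s_\lm(\sum_i x_iv_iv_i^\dagger)$. Then
\begin{equation}\label{e.imm}
\per_\al G_S=\sum_{|\lm|=|S|}d_\lm(\al)\,I_\lm(S),\qquad I_\lm(S)\ge0 .
\end{equation}
The inequality is due to Schur \cite{SC}. By the Frobenius formula,
$I_\lm(S)$ is the immanant
$\sum_\sigma\chi^\lm(\sigma)\prod_{i\in S}G_{i\sigma(i)}$. This is a
positive multiple of the squared norm of the $\lm$-isotypic component of
$\bigotimes_{i\in S}v_i$. Note also that $I_\lm=0$ if $\ell(\lm)>k$, and
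that for a positive integer $N$ we have $d_\lm(N)=0$ if $\ell(\lm)>N$.

\section{Recurrence relations}

\subsection*{Removing rows of $\OM$}

Iterating the Schur complement recurrence of \cite{JN} $j$ times gives
the classical decomposition
\begin{equation}\label{e.rows}
\OM=\begin{pmatrix}
\OM_{[j]}&\OM_{[j]}^{1/2}\,b\\[2pt]
b^\dagger\,\OM_{[j]}^{1/2}&b^\dagger b+\OM'
\end{pmatrix}.
\end{equation}
Here $\OM_{[j]}$ is a $j\times j$ Wishart matrix with parameter $\al$,
the matrix $b$ is standard complex Gaussian of size $j\times(k-j)$, and
$\OM'$ is Wishart with parameter $\al-j$. The three are independent.

This holds for all large integers $\al$. By Wick's theorem, averaging a
polynomial in $\OM$ over $b$ leaves a polynomial in $\OM_{[j]}$ and
$\OM'$. The moments of both sides of (\ref{e.rows}) are therefore
polynomials in $\al$, and they agree for all real $\al$. If $\al>j-1$,
the averages over $\OM_{[j]}$ and $b$ are true expectations.

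\subsection*{Removing a column of $\lm$}

Let $\lm$ have exactly $r$ rows, and let $\nu_i=\lm_i-1$ be the diagram
without its first column. The hook lengths in that column are the
distinct positive integers $y_i=\lm_i+r-i$. The other hook lengths are
those of $\nu$. In the numerator of (\ref{e.cauchy}), row $i$ of $\lm$
has one more factor than row $i$ of $\nu$, namely $\al+\lm_i-i$. Hence
\begin{equation}\label{e.col}
d_\lm(\al)=d_\nu(\al)\prod_{i=1}^r\frac{y_i-(r-\al)}{y_i}.
\end{equation}

Suppose $r\ge n+1$, so that $0<r-\al\le r-n$. A factor in (\ref{e.col})
has modulus greater than one only if $y_i<(r-\al)/2$. Let $s\ge0$ be the
largest integer below $(r-\al)/2$. As the $y_i$ are distinct, the
modulus of the product is at most
\[
\prod_{y=1}^s\frac{r-\al-y}{y}\le\binom{r-n-1}{s}.
\]
We conclude that
\begin{equation}\label{e.colb}
|d_\lm(\al)|\le2^{\,r-n-1}\,|d_\nu(\al)|\qquad(r\ge n+1).
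\end{equation}

There is a matching relation for the immanants. By the Pieri rule,
$s_{(1^r)}s_\nu-s_\lm$ is a sum of Schur functions. We extract the
multilinear coefficient, and use $I\ge0$ and $I_{(1^r)}(R)=\det G_R$.
This gives
\begin{equation}\label{e.pieri}
I_\lm(S)\le\sum_{R\subset S,\ |R|=r}\det G_R\ I_\nu(S\setminus R).
\end{equation}

\subsection*{Removing a vector}

For a positive integer $n$, writing $\det(1-T)^{-n}$ as a product of $n$
equal factors gives
\[
\per_nG_S=\sum_{S=S_1\sqcup\dots\sqcup S_n}\ \prod_{j=1}^n\per G_{S_j},
\]
where $\per=\per_1$ and the parts are ordered and may be empty. Lieb's
inequality \cite{LI} states that the permanent of a positive
semidefinite matrix is at least the product of the permanents of two
complementary diagonal blocks. Each partition of $S\setminus\{i\}$
extends to $S$ in $n$ ways. We obtain the known bound (see \cite{FR})
\begin{equation}\label{e.lieb}
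\per_nG_S\ \ge\ n\,G_{ii}\,\per_nG_{S\setminus\{i\}}\qquad(i\in S).
\end{equation}
In particular $\per_nG_S>0$.

\section{Positivity in arbitrary dimension}

We now prove Theorem \ref{t.any}. Only diagrams with long columns can
contribute negatively to (\ref{e.imm}), and we will show that their
total weight is small. The mechanism is the one that bounds the longest
decreasing subsequence of a random permutation by $O(\sqrt m)$, and
which is also used in quantum rank testing \cite{OW}. Here the estimate
has to be relative to $\per_nG$, for every $G$.

By homogeneity we may take $G_{ii}=1$. Put $u=m/n\le n/5$ and
\[
p(S)=\per_nG_S,\qquad
W(S)=\sum_{|\lm|=|S|}|d_\lm(\al)|\,I_\lm(S)=W_0(S)+W_1(S),
\]
where $W_0$ collects the diagrams with $\ell(\lm)\le n$ and $W_1$ the
remaining ones.

For $\ell(\lm)\le n$ all factors in (\ref{e.cauchy}) are positive and
increase with the parameter. Therefore
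\[
1\le\frac{d_\lm(\al)}{d_\lm(n)}\le\frac{d_\lm(n+1)}{d_\lm(n)}
=\prod_{i=1}^n\frac{c_i+\lm_i}{c_i},\qquad c_i=n+1-i .
\]
Let $\bar u=|\lm|/n\le u$. By concavity,
\[
\log(c_i+\lm_i)\le\log(c_i+\bar u)+\frac{\lm_i-\bar u}{c_i+\bar u}.
\]
The numbers $\lm_i-\bar u$ are nonincreasing with sum zero, while
$1/(c_i+\bar u)$ increases with $i$. By Chebyshev's sum inequality the
last terms have a nonpositive sum. Thus
\begin{equation}\label{e.w0}
p(S)\le W_0(S)\le B\,p(S),\qquad
B=\prod_{c=1}^n\left(1+\frac uc\right).
\end{equation}

A diagram contributing to $W_1$ is determined by the length $r\ge n+1$
of its first column and by the remainder $\nu$. We combine
(\ref{e.colb}), (\ref{e.pieri}) and Hadamard's inequality
$\det G_R\le1$ to get
\begin{equation}\label{e.w1}
W_1(S)\le\sum_{R\subset S,\ |R|\ge n+1}2^{\,|R|-n-1}\,W(S\setminus R).
\end{equation}

\subsection*{Solving the recurrence}

Let $K=\max_SW(S)/p(S)$. By (\ref{e.lieb}),
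\[
W(S\setminus R)\le K\,p(S\setminus R)\le K\,n^{-|R|}\,p(S).
\]
There are at most $m^r/r!$ sets $R$ of size $r$, so (\ref{e.w1}) becomes
\[
W_1(S)\le qK\,p(S),\qquad q=\sum_{r\ge n+1}2^{\,r-n-1}\frac{u^r}{r!}.
\]
Together with (\ref{e.w0}) this gives $K\le B+qK$.

Consecutive terms of $q$ have ratio at most $2/5$, and the first term is
at most $\frac15u^n/n!$. Using $n!\ge(n/e)^n$ we find
\[
q\le\frac13\left(\frac e5\right)^n\le\frac13 .
\]
Moreover
\[
\log B\le\int_0^n\log\left(1+\frac n{5x}\right)dx
=n\left(\frac65\log\frac65+\frac15\log5\right).
\]
Hence $K\le\frac32B$. Since
$1+\frac65\log\frac65-\frac45\log5=-0.0687\ldots<-\frac1{15}$, we arrive
at
\[
W_1(S)\le\tfrac32\,qB\,p(S)\le\tfrac12e^{-n/15}\,p(S).
\]
Finally $\per_\al G_S\ge W_0(S)-W_1(S)\ge p(S)-W_1(S)$. This proves
Theorem \ref{t.any}.\qed

\medskip

The dimension $k$ played no role in the argument. This has two
consequences.

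\begin{corollary}\label{c.cm}
Let $\Sigma$ be positive definite and $H_1,\dots,H_m$ positive
semidefinite, of any common size. If $m\le n^2/5$, then
\[
(-1)^m\,\partial_{H_1}\cdots\partial_{H_m}(\det\Sigma)^{-\al}\ \ge\ 0 .
\]
\end{corollary}

\begin{proof}
A congruence reduces the claim to $\Sigma=1$, and multilinearity reduces
it to $H_i=v_iv_i^\dagger$. The left side is then $\per_\al G$.
\end{proof}

By the matrix-tree theorem this applies to the spanning-tree polynomial
of every connected graph. Its power $-\al$ satisfies the inequalities of
complete monotonicity, studied in \cite{SS}, up to order $n^2/5$.

\begin{corollary}\label{c.rows}
Let $1\le j\le\min(n,k-1)$, and let $\varphi\ge0$ be a polynomial of any
degree in the real and imaginary parts of the first $j$ rows of $\OM$.
If $m\le(n-j)^2/5$, then $\langle\varphi F\rangle_\al\ge0$.
\end{corollary}

\begin{proof}
In (\ref{e.rows}), $\OM$ is the sum of $\OM'$, padded with zeros, and a
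positive semidefinite matrix determined by $\OM_{[j]}$ and $b$. Fix
$\OM_{[j]}$ and $b$. Then $\varphi$ is a nonnegative constant, and $F$
is a nonnegative combination of products of at most $m$ intensities of
$\OM'$. Apply Theorem \ref{t.any} with parameter $\al-j$, and take the
expectation over $\OM_{[j]}$ and $b$.
\end{proof}

\section{The first anti-Wishart dimension}

In this section $k=n+2$ and $0<\theta<1$.

\subsection*{Positivity up to cubic order}

To prove Theorem \ref{t.first} we write $\per_\al G$ as a true
expectation, and then bound the single negative term by the
Cram\'er--Rao inequality.

Put $N=k-1=n+1\ge2$. Choose a unit vector $w\in\C^k$ as the last basis
vector and apply (\ref{e.rows}) with $j=N$. Then $b\in\C^N$, and the
remainder is the scalar
\[
t=\OM'=\frac1{w^\dagger\OM^{-1}w}.
\]
Its parameter $\al-N=\theta-1$ is negative. In one dimension
$\langle t^j\rangle_\gamma=\gamma(\gamma+1)\cdots(\gamma+j-1)$, and so
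$\langle f\rangle_{\theta-1}=\langle f-f'\rangle_\theta$ for every
polynomial $f$. Consequently
\begin{equation}\label{e.true}
\per_\al G=\E_w\big[F(\OM)\,(1-\tau)\big],\qquad
\tau=\partial_t\log F=\sum_{i=1}^m\frac{|w^\dagger v_i|^2}{v_i^\dagger\OM v_i}.
\end{equation}
Under $\E_w$ the block $\OM_{[N]}$ is Wishart with parameter $\al>N-1$,
the vector $b$ is Gaussian, and $t$ has the gamma law of shape $\theta$.

The change of variable $b\mapsto\OM_{[N]}^{1/2}b$ has real Jacobian
$\det\OM_{[N]}$. The density of $\OM$ under $\E_w$ is therefore
proportional to
\[
(\det\OM_{[N]})^{\theta-2}\,t^{\theta-1}e^{-\tr\OM}
=\frac{(\det\OM)^{\theta-2}e^{-\tr\OM}}{w^\dagger\OM^{-1}w},
\]
with a constant that does not depend on $w$. We average (\ref{e.true})
over uniformly distributed $w$. Let $[\,\cdot\,]$ denote the expectation
over pairs $(w,\OM)$ with probability density proportional to
\begin{equation}\label{e.post}
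F(\OM)\,\frac{(\det\OM)^{\theta-2}e^{-\tr\OM}}{w^\dagger\OM^{-1}w}.
\end{equation}
Then $\per_\al G$ is a positive multiple of $1-[\tau]$.

Now fix $w$, $\OM_{[N]}$ and $t$, and write $v_i=(v_i',z_i)$ with
$z_i=w^\dagger v_i$. We have
\[
v_i^\dagger\OM v_i=|a_i|^2+t|z_i|^2>0,\qquad
a_i=\OM_{[N]}^{1/2}v_i'+z_ib .
\]
The conditional density of $b\in\mathbb R^{2N}$ is proportional to
$e^\phi$, where $\phi=\log F-|b|^2$. Its Laplacian in $b$ is
\[
\Delta\phi=-4N+\sum_i\frac{4|z_i|^2}{v_i^\dagger\OM v_i}
\left(N-\frac{|a_i|^2}{v_i^\dagger\OM v_i}\right)
\ \ge\ -4N+4(N-1)\tau .
\]
The function $e^\phi$ is a positive polynomial times a Gaussian, so we
may integrate by parts in $b$. This gives
\[
[\Delta\phi]=-[\,|\nabla\phi|^2],\qquad[\,b\cdot\nabla\phi]=-2N .
\]
By the Cauchy--Schwarz inequality
$[\,|\nabla\phi|^2]\ge4N^2/[\,|b|^2]$. Hence
\begin{equation}\label{e.cr}
(N-1)\,[\tau]\le N-\frac{N^2}{[\,|b|^2]} ,
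\end{equation}
and $[\tau]<1$ follows once we show that $[\,|b|^2]<N^2$.

We have $|b|^2\le w^\dagger\OM w$. Fix $\OM$ and represent a uniform $w$
as $g/|g|$, with $g$ standard Gaussian in $\C^k$. In the eigenbasis of
$\OM$ the variables $|g_p|^2$ are independent. The function
$g^\dagger\OM g$ increases in each of them, and $1/g^\dagger\OM^{-1}g$
decreases. By Harris' inequality the two are negatively correlated, so
\[
\E\,\frac{w^\dagger\OM w}{w^\dagger\OM^{-1}w}
=\E\,\frac{g^\dagger\OM g}{g^\dagger\OM^{-1}g}
\le\tr\OM\ \E\,\frac1{g^\dagger\OM^{-1}g}
=\frac{\tr\OM}{N}\ \E\,\frac1{w^\dagger\OM^{-1}w}.
\]
The last step uses the independence of $|g|$ and $w$, and
$\E|g|^{-2}=1/(k-1)$. It follows that $[\,|b|^2]\le[\tr\OM]/N$.

Apart from the exponential, the measure (\ref{e.post}) is homogeneous in
$\OM$ of degree $m+k(\theta-2)+1+k^2=m+k\al+1$. So $\tr\OM$ has the
gamma law of this shape. For $m\le n^3$ and $n\ge1$,
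\[
[\tr\OM]=m+k\al+1<n^3+(n+1)(n+2)+1\le(n+1)^3=N^3 .
\]
This proves Theorem \ref{t.first}.\qed

\subsection*{A negative moment}

We turn to Theorem \ref{t.neg}. The vectors (\ref{e.vec}) are a standard
choice in quantum tomography, where about $k^3$ separate measurements
are known to be the scale for locating a $k\times k$ state \cite{HH}.
Here they keep $\OM$ away from the singular matrices. Put
\[
L=2\mu k^2\ge m+k,\qquad\epsilon=\theta^2(1-\theta)L^{-2k}.
\]
If $C$ is large enough, the hypothesis on $\mu$ implies
\begin{equation}\label{e.mu}
L^{2k}e^{-\mu/512}<\epsilon/2 .
\end{equation}
This is the only property of $\mu$ that we use.

We first compare $\al$ with the integers $k-1$ and $k$. We claim that
\begin{equation}\label{e.comp}
\per_\al G\le2\per_{k-1}G-\epsilon\per_kG .
\end{equation}
By (\ref{e.imm}) it is enough to prove
$d_\lm(\al)\le2d_\lm(k-1)-\epsilon\,d_\lm(k)$ for $|\lm|=m$ and
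$\ell(\lm)\le k$.

If $\ell(\lm)\le k-1$, then $d_\lm(\al)\le d_\lm(k-1)$. Also
\[
\frac{d_\lm(k)}{d_\lm(k-1)}=\prod_{i=1}^{k-1}\frac{k-i+\lm_i}{k-i}
\le L^k\le\frac1\epsilon ,
\]
which settles this case.

If $\ell(\lm)=k$, then $d_\lm(k-1)=0$. The cell $(i,j)$ contributes to
$d_\lm(\al)/d_\lm(k)$ the factor $(y-2+\theta)/y$, where
$y=k+j-i\le L$. All these factors have modulus at most one. The value
$y=1$ occurs exactly once and gives the only negative factor,
$\theta-1$. The value $y=2$ occurs at most twice. Within a row the
values of $y$ are distinct, so those with $y\ge3$ contribute at least
$\prod_{y=3}^L(y-2)/y\ge2L^{-2}$. Therefore
\[
\frac{d_\lm(\al)}{d_\lm(k)}\le
-(1-\theta)\left(\frac\theta2\right)^2\left(\frac2{L^2}\right)^k
\le-\epsilon ,
\]
and (\ref{e.comp}) is proved.

It remains to bound $\per_{k-1}G/\per_kG$. A Wishart matrix with $k$
rows is $\OM=\tilde\OM+gg^\dagger$, where $\tilde\OM$ has $k-1$ rows and
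$g$ is an independent standard Gaussian vector in $\C^k$. Clearly
$F(\OM)\ge F(\tilde\OM)$. The event $|g|^2\le1$ has probability at least
$1/(e\,k!)$. On this event $\lm_{\min}(\OM)\le1$, because $\tilde\OM$ is
singular. Hence
\[
\per_{k-1}G\le e\,k!\ \E\big[F(\OM);\ \lm_{\min}(\OM)\le1\big].
\]

For $k$ rows the Wishart density is just a multiple of $e^{-\tr\OM}$ on
positive definite matrices. Let $Q$ be the probability measure with
density proportional to $F(\OM)e^{-\tr\OM}$ on the larger set of all
hermitian $\OM$ such that $v_i^\dagger\OM v_i>0$ for every $i$. In
Appendix B we show that
\begin{equation}\label{e.tail}
\delta\equiv Q(\lm_{\min}\le1)\le L^ke^{-\mu/512}.
\end{equation}
By (\ref{e.mu}) we have $\delta\le1/2$ and $\mu>300$, so that
$2e\,k!\le L^k$. Thus
\[
\frac{\per_{k-1}G}{\per_kG}\le
e\,k!\,\frac{Q(\lm_{\min}\le1)}{Q(\lm_{\min}>0)}
\le e\,k!\,\frac\delta{1-\delta}\le L^{2k}e^{-\mu/512}<\frac\epsilon2 .
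\]
By (\ref{e.comp}) we get $\per_\al G<0$, which proves Theorem
\ref{t.neg}.\qed

\section{Conclusions}

The anti-Wishart law with a non-integer number of rows is not positive,
but products of intensities reveal this only at a high order. In every
dimension the order exceeds $\lfloor\al\rfloor^2/5$. In dimension
$\lfloor\al\rfloor+2$, for a fixed fractional part of $\al$, it lies
between $\lfloor\al\rfloor^3$ and $O(\al^3\log\al)$.

Let $\al_*(m)$ be the supremum of those $\al$ for which some positive
semidefinite $m\times m$ matrix has a negative $\al$-permanent. For
large $m$ our results give
\[
c\left(\frac m{\log m}\right)^{1/3}\le\al_*(m)\le\sqrt{5m}+1
\]
with an absolute constant $c>0$. The lower bound follows from Theorem
\ref{t.neg} with $\theta=1/2$, after adjoining an identity block.

Theorem \ref{t.first} suggests that the true exponent is $1/3$, but we
have proved this only at the smallest rank where negativity occurs. Our
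bounds also concern moments of finite order. They do not by themselves
give a joint probability law for the intensities, which would require
positivity at all orders.

\appendix

\section*{Appendix A -- Real matrices}

For real Wishart matrices with $2\al$ rows and Gaussian weight
$e^{-\tr{\cal A}^T{\cal A}}$, the generating function is again
(\ref{e.gen}), with $T$ real symmetric. The moments are $\per_\al G$
with $G$ real. Theorems \ref{t.any} and \ref{t.first} apply to these
matrices as they stand.

The counterexamples carry over whenever $2\al$ is not an integer. Take
the vectors of Theorem \ref{t.neg} for the parameter $2\al$, and
identify $\C^k$ with $\mathbb R^{2k}$. A hermitian $T$ becomes a real
symmetric $T_{\mathbb R}$, and
\[
\det(1-T_{\mathbb R})^{-\al}=\det(1-T)^{-2\al}.
\]
Each $v_jv_j^\dagger$ becomes the sum of two real rank-one matrices,
built from $v_j$ and $iv_j$. By multilinearity, $\per_{2\al}G$ is a sum
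of $2^m$ $\al$-permanents of real positive semidefinite $m\times m$
matrices. At least one of them is negative. The bounds on $\al_*(m)$
therefore hold for real matrices as well.

\section*{Appendix B -- Proof of the tail estimate (\ref{e.tail})}

Put $a_{pq}=(\OM_{pp}+\OM_{qq})/2$. For the vectors (\ref{e.vec}),
\[
F(\OM)=\prod_p\OM_{pp}^{\,\mu}\ \prod_{p<q}
\big(a_{pq}^2-(\operatorname{Re}\OM_{pq})^2\big)^\mu
\big(a_{pq}^2-(\operatorname{Im}\OM_{pq})^2\big)^\mu .
\]
The measure $Q$ lives on the set where all $\OM_{pp}>0$ and
$|\operatorname{Re}\OM_{pq}|,|\operatorname{Im}\OM_{pq}|<a_{pq}$.
Write $\OM_{pq}=a_{pq}\Xi_{pq}$ for $p\ne q$, and set $\Xi_{pp}=0$. If
$D$ is the diagonal part of $\OM$, then
\begin{equation}\label{e.dxi}
\OM=D+\tfrac12(D\,\Xi+\Xi D).
\end{equation}
Under $Q$ the matrices $D$ and $\Xi$ are independent. The real and
imaginary parts of $\Xi_{pq}$, $p<q$, are independent, each with density
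proportional to $(1-\xi^2)^\mu$ on $(-1,1)$. The diagonal has density
proportional to
$\prod_p\OM_{pp}^{\,\mu}e^{-\OM_{pp}}\prod_{p<q}a_{pq}^{4\mu+2}$.

\medskip\noindent\emph{The diagonal.}
Put $\OM_{pp}=\kappa t_p$, where $\kappa=\mu+(2\mu+1)(k-1)\le L$, and
let $h(t)=1-t+\log t$. The density of $(t_p)$ is proportional to
$e^\Phi$, with
\[
\Phi=\mu\sum_ph(t_p)+(4\mu+2)\sum_{p<q}h\Big(\frac{t_p+t_q}2\Big).
\]
Since $h$ is concave and nonpositive,
\[
\kappa\sum_ph(t_p)\le\Phi\le\mu\sum_ph(t_p).
\]
For a positive integer $s$, Stirling's bounds show that
$\int_0^\infty e^{sh}dt=e^ss!/s^{s+1}$ lies between $s^{-1/2}$ and
$e\,s^{-1/2}$. For $s=\mu$ it is at most one. Outside $[\frac12,2]$ we
have $h\le-\frac16$, so the integral of $e^{\mu h}$ over that region is
at most $e\cdot e^{-(\mu-1)/6}\le4e^{-\mu/6}$. Hence
\begin{equation}\label{e.diag}
Q\big(t_p\notin[\tfrac12,2]\mbox{ for some }p\big)
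\le4k\,L^{k/2}e^{-\mu/6}.
\end{equation}

\medskip\noindent\emph{The off-diagonal part.}
The variable $\xi$ is symmetric, and
\[
\E\,\xi^{2j}=\prod_{l=1}^j\frac{2l-1}{2\mu+2l+1}
\le\frac{(2j-1)!!}{(2\mu)^j}.
\]
Thus $\E\,e^{s\xi}\le e^{s^2/4\mu}$. For a unit vector $x$, the number
$x^\dagger\Xi x$ is a linear combination of independent copies of $\xi$.
The squares of its coefficients sum to
$4\sum_{p<q}|x_p|^2|x_q|^2\le2$. The Chernoff bound gives
\[
Q\big(|x^\dagger\Xi x|>\tfrac1{16}\big)\le2e^{-\mu/512}.
\]
The unit sphere of $\C^k$ has a $\frac14$-net of at most $81^k$ points,
and $\|\Xi\|$ is at most twice the maximum of $|x^\dagger\Xi x|$ over
the net. Therefore
\begin{equation}\label{e.off}
Q\big(\|\Xi\|>\tfrac18\big)\le2\cdot81^k\,e^{-\mu/512}.
\end{equation}

\medskip
Outside the events in (\ref{e.diag}) and (\ref{e.off}), formula
(\ref{e.dxi}) gives
\[
\lm_{\min}(\OM)\ge\frac\kappa2-\frac{2\kappa}8=\frac\kappa4>1 .
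\]
Since $L=2\mu k^2>600k^2$ and $k\ge2$, we have
$4kL^{k/2}+2\cdot81^k\le L^k$. This proves (\ref{e.tail}).

\begin{thebibliography}{99}

\bibitem{VJ} D.~Vere-Jones, Alpha-permanents and their applications to
multivariate gamma, negative binomial and ordinary binomial
distributions, New Zealand J. Math. {\bf 26} (1997) 125.

\bibitem{ST} T.~Shirai and Y.~Takahashi, Random point fields associated
with certain Fredholm determinants I, J. Funct. Anal. {\bf 205} (2003)
414.

\bibitem{JN} R.~A.~Janik and M.~A.~Nowak, Wishart and anti-Wishart
random matrices, J. Phys. A {\bf 36} (2003) 3629.

\bibitem{FY} Y.~V.~Fyodorov, Nucl. Phys. B {\bf 621} (2002) 643.

\bibitem{GI} S.~G.~Gindikin, Invariant generalized functions in
homogeneous domains, Funct. Anal. Appl. {\bf 9} (1975) 50.

\bibitem{SH} T.~Shirai, Remarks on the positivity of
$\alpha$-determinants, Kyushu J. Math. {\bf 61} (2007) 169.

\bibitem{FR} P.~E.~Frenkel, Remarks on the $\alpha$-permanent,
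arXiv:0912.1018.

\bibitem{RO} T.~Royen, A note on the existence of the multivariate gamma
distribution, arXiv preprint (2016).

\bibitem{BR} P.~Br\"and\'en, Solutions to two problems on permanents,
arXiv:1104.3531.

\bibitem{SS} A.~D.~Scott and A.~D.~Sokal, Complete monotonicity for
inverse powers of some combinatorially defined polynomials, Acta Math.
{\bf 213} (2014) 323, arXiv:1301.2449.

\bibitem{CR} H.~Crane, Some algebraic identities for the
$\alpha$-permanent, Linear Algebra Appl. {\bf 439} (2013) 3445.

\bibitem{MA} I.~G.~Macdonald, {\em Symmetric Functions and Hall
Polynomials}, 2nd ed., Oxford University Press, 1995, Chapter I.

\bibitem{SC} I.~Schur, \"Uber endliche Gruppen und Hermitesche Formen,
Math. Z. {\bf 1} (1918) 184.

\bibitem{LI} E.~H.~Lieb, Proofs of some conjectures on permanents,
J. Math. Mech. {\bf 16} (1966) 127.

\bibitem{OW} R.~O'Donnell and J.~Wright, Quantum spectrum testing,
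Proceedings of STOC 2015.

\bibitem{HH} J.~Haah, A.~W.~Harrow, Z.~Ji, X.~Wu and N.~Yu,
Sample-optimal tomography of quantum states, IEEE Trans. Inform. Theory
{\bf 63} (2017) 5628.

\end{thebibliography}

\end{document}
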